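# An Order-Optimal Dimension Bound for Exact Koopman Embeddings of Polynomial Feedback Networks Started at an Exponentially Stable Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Series and parallel networks of linear dynamic blocks and static polynomial blocks are known to have exact finite-dimensional Koopman models. We treat networks with feedback, started at an equilibrium where no two eigenvalues of the linearization, equal or distinct, sum to zero. This includes every exponentially stable equilibrium. Let the network have $n$ states, a state equation of degree $d$, and an output of degree $e$. Its response has an exact finite Koopman model if and only if it is the response of a chain of polynomial blocks and input-scheduled linear blocks with at most $n$ states. In that case $O(e^nd^{n(n-1)})$ polynomial observables suffice for fixed $n$, and this order is optimal. The bound is explicit, so existence is decidable for such networks with rational coefficients. For bounded-input bounded-output stable networks with an additive input, the linear blocks can be taken time-invariant.

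## 1. Introduction

Many nonlinear plants are modelled by interconnecting *linear time-invariant* (LTI) blocks and static nonlinearities. The Koopman framework describes such a plant through observables that evolve linearly for each value of the input. When finitely many observables suffice, the lifted model has no truncation error. It is therefore important to know when this happens and how many observables are needed.

Iacob, Tóth, and Schoukens [8] proved that every series and parallel network of LTI and polynomial blocks has an exact finite *polynomial input time-invariant* (PITI) Koopman model. Their condition is only sufficient, and it excludes feedback, in particular Lur'e systems.

For general systems, the classical criterion is that the observation space be finite-dimensional [7]. One can enlarge a dictionary by Lie derivatives until it closes, but the criterion does not say when to give up. Katayama and Susuki [11] obtain separate necessary and sufficient Lie-algebraic conditions for injective bilinear embeddings. Shang et al. [17] characterize state-inclusive LTI embeddings in discrete time, and Belabbas and Chen [2] give a sufficient condition for autonomous systems. In the plane, there are algorithms for recognizing polynomial flows [6] and finite-dimensional Lie algebras of polynomial vector fields [13]. Equality of polynomial input-output behaviors is decidable in every dimension [4]. To our knowledge, no bound on the smallest exact lifting of a feedback network has been given in terms of its order and degrees alone.

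In this paper, we prove such a bound and turn the theorem of [8] into an equivalence that allows feedback. We consider the response from an equilibrium whose eigenvalues satisfy $\lambda_i+\lambda_j\ne0$ for all $i,j$. If the reachable set has interior, the resulting embedding is valid for all initial states, as in [8].

The closest structural result is due to Crouch [5], who realized finite Volterra series minimally as cascades of linear systems with polynomial links; see also Brockett [3]. Our weighted coordinates follow that idea and the triangularization of transitive unipotent groups [12], but the Volterra series may now be infinite. The main new step bounds the degree of the output in these coordinates by counting equilibria of short Lie brackets. A related use of algebraic degree, for deciding whether an algebraic series has finite support, appears in [1]. The contributions are the following:

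- Under the eigenvalue condition, we characterize the networks whose response has an exact finite model.
- Under the same condition, we bound the lifted dimension explicitly. For a fixed number of states, the bound has the optimal order in both degrees.
- For such networks with rational coefficients, we give a terminating algorithm that returns a minimal embedding or proves that none exists.
- We prove the converse of the theorem of [8] for bounded-input bounded-output stable networks whose input enters additively or triangularly.

Section 2 fixes the setting. Section 3 states and proves the theorems, Section 4 contains examples, and Section 5 concludes. Two algebraic proofs are deferred to Appendix A.

## 2. Preliminaries and Problem Setting

### 2.1. Block-oriented systems with feedback

Consider finitely many LTI blocks and static polynomial blocks, joined by branching and summing junctions. Loops are allowed, provided each passes through an LTI block without feedthrough. Eliminating the internal signals gives

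$$
\dot x=f(x,u)=\sum_{i=0}^m\mu_i(u)f_i(x),\qquad y=h(x,u)=\sum_{i=0}^m\mu_i(u)h_i(x). \tag{2.1}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^{n_{\rm u}}$, $\mu_0=1$, and $\mu_1,\dots,\mu_m$ are distinct nonconstant monomials. The maps $f_i,h_i$ are polynomial, with $\deg f_i\le d$ and $\deg h_i\le e$, where $n,d,e\ge1$. Conversely, every system (2.1) is a loop of integrators and a static block, so we call (2.1) a *network*.

Inputs are piecewise constant. The *response* is the map from $u$ to $y$ with $x(0)=0$, for as long as the solution exists. Two systems are *equivalent* if their responses agree wherever both are defined.

**Assumption 2.1.** We have $f_0(0)=0$, and the eigenvalues of $J=\frac{\partial f_0}{\partial x}(0)$ satisfy $\lambda_i+\lambda_j\neq0$ for all $1\le i\le j\le n$.

The eigenvalue condition holds if $J$ is Hurwitz. It implies that $J$ is invertible.

### 2.2. Koopman embedding of the response

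An *exact finite model* is a system

$$
\dot z=A(u)z,\qquad y=C(u)z,\qquad z(0)=z_0\in\mathbb R^{n_{\rm z}}, \tag{2.2}
$$

that reproduces the response. The matrix functions $A$ and $C$ are arbitrary. The model is a *PITI embedding* if $A(u)=\sum\mu_i(u)A_i$, $C(u)=\sum\mu_i(u)C_i$, and $z(t)=\Phi(x(t))$ for a polynomial map $\Phi$. This has the PITI form of [8], because each nonconstant $\mu_i$ is divisible by a component of $u$. It is bilinear when (2.1) is affine in $u$. We do not require $\Phi$ to be injective.

We identify vector fields with derivations, so that $[X,Z]=\frac{\partial Z}{\partial x}X-\frac{\partial X}{\partial x}Z$. Let $X_i$ be the derivation given by $f_i$, and let $\mathfrak L$ be the Lie algebra generated by $X_0,\dots,X_m$. For a word $w=i_1\cdots i_s$, possibly empty, write $X_w=X_{i_1}\cdots X_{i_s}$. Let $\varepsilon$ denote evaluation at $x=0$, and put

$$
\mathcal I=\{p\in\mathbb R[x]:\varepsilon(X_wp)=0\text{ for all }w\}.
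$$

By the Leibniz rule, $\mathcal I$ is an ideal. It is stable under $\mathfrak L$. Let $\mathcal O_j\subset\mathbb R[x]/\mathcal I$ be spanned by the components of all $X_wh_i$ with $|w|\le j$. The *observation space* is $\mathcal O=\bigcup_j\mathcal O_j$. The following lemma is classical [7].

**Lemma 2.2.** *The ideal $\mathcal I$ consists of the polynomials that vanish on all trajectories from the origin. The response determines the coefficients $\varepsilon(X_wh_i)$. Every exact finite model has $n_{\rm z}\ge\dim\mathcal O$. If $\dim\mathcal O<\infty$, a PITI embedding attains equality.*

*Proof.* Put $X(u)=\sum\mu_i(u)X_i$. Apply constant inputs $u^1,\dots,u^s$ for times $t_1,\dots,t_s$. The final value of a polynomial $p$ is analytic in these times, on the connected set where the solution exists. Its derivatives at zero are $\varepsilon(X(u^1)^{j_1}\cdots X(u^s)^{j_s}p)$. The first two claims follow, since the $\mu_i$ are linearly independent.

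For an exact finite model, the same expansion gives

$$
\varepsilon\big(X(u^1)\cdots X(u^j)\,[X(u^{j+1})\cdots X(u^s)h(\cdot,u)]\big)=[C(u)A(u^s)\cdots A(u^{j+1})]\,A(u^j)\cdots A(u^1)z_0 .
$$

Every linear relation among rows of the bracketed matrices therefore holds, modulo $\mathcal I$, among the corresponding bracketed polynomials. These span $\mathcal O$, so $\dim\mathcal O\le n_{\rm z}$.

Conversely, let $\Phi$ represent a basis of $\mathcal O$. There are matrices with

$$
X_i\Phi\equiv A_i\Phi,\qquad h_i\equiv C_i\Phi\pmod{\mathcal I}, \tag{2.3}
$$

and they define a PITI embedding. ∎

If the reachable set has interior, then $\mathcal I=0$. The identities (2.3) then hold on all of $\mathbb R^n$, and the embedding is exact for every initial state.

### 2.3. Chains

A *scheduled chain* is a system with state $q=(q_{[1]},\dots,q_{[\nu]})$ of the form

$$
\dot q_{[a]}=M_a(u)\,q_{[a]}+p_a(q_{[1]},\dots,q_{[a-1]},u),\qquad y=p(q,u), \tag{2.4}
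$$

where $M_a,p_a,p$ are polynomial. Its *order* is $\dim q$. It is an *LTI chain* if all $M_a$ are constant.

LTI chains describe the system class of [8]. Ordering the LTI blocks of a network without feedback gives (2.4) with constant $M_a$. Conversely, an LTI chain is a series connection of static and LTI blocks that pass on $u$ and the earlier states by feedthrough.

### 2.4. Results used without proof

We use Engel's theorem, the root decomposition, the finite-dimensional representations of $\mathfrak{sl}_2$, and the following facts.

**(R1)** Let $\mathfrak A$ be a unital algebra of real matrices. Its radical $\operatorname{Rad}\mathfrak A$ is its largest nilpotent ideal. The radical consists of the elements that vanish on all composition factors. Equivalently, it consists of the $E\in\mathfrak A$ with $\operatorname{tr}(EG)=0$ for all $G\in\mathfrak A$ (Dickson's criterion).

**(R2)** A real Lie algebra with a faithful, finite-dimensional, completely reducible representation is reductive [9].

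**(R3)** A Lie algebra $\mathfrak L$ of analytic vector fields has, through each point, a local analytic submanifold $\mathcal M$ with $T_x\mathcal M=\{Z(x):Z\in\mathfrak L\}$ for all $x\in\mathcal M$ [15].

**(R4)** Consider $n+1$ polynomial equations in $(\theta,x)\in\mathbb C\times\mathbb C^n$, of degrees at most $r_i$ in $\theta$ and $\Delta_i$ in $x$. The number of isolated solutions is at most the coefficient of $\alpha\beta^n$ in $\prod_i(r_i\alpha+\Delta_i\beta)$. This is the multihomogeneous Bézout bound [14].

## 3. Finite Koopman embeddings of networks with feedback

### 3.1. Embedding theorems

Define

$$
N=2n^2(4n^3d)^{n-1}e,\qquad K=\binom{N+n}{n}. \tag{3.1}
$$

These numbers do not depend on the coefficients, the numbers of inputs and outputs, or the degree in $u$.

**Theorem 3.1.** *For a network (2.1) satisfying Assumption 2.1, the following are equivalent.*

1. *It has an exact finite model.*
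2. *It has a PITI embedding of dimension at most $K$.*
3. *It is equivalent to a scheduled chain of order at most $n$ whose state is a polynomial function of $x$.*
4. $\dim\mathcal O_K\le K$.

For fixed $n$, we have $K=O(e^nd^{n(n-1)})$. Neither exponent can be lowered.

**Theorem 3.2.** *Let $n\ge2$, $d\ge2n$, and $e\ge1$. There is a network (2.1) with $f_0(0)=0$, Hurwitz $J$, one additive input, and one output, whose smallest exact finite model has dimension*

$$
\binom{e\lfloor d/n\rfloor^{n-1}+n}{n}.
$$

**Corollary 3.3.** *For networks with rational coefficients satisfying Assumption 2.1, there is an algorithm that decides whether an exact finite model exists. If one does, the algorithm returns a PITI embedding of minimal dimension. It also decides whether the network is equivalent to an LTI chain.*

Call a network *BIBO stable* if, for each bound on $|u|$, the solutions from the origin exist for all time and their outputs have a common bound. Say that the input *enters triangularly* if, for some ordering of the states, the $j$th component of $f(x,u)-f(x,0)$ depends only on $u,x_1,\dots,x_{j-1}$. This holds for all LTI chains. It also holds for every system $\dot x=f_0(x)+Bu$, whatever feedback $f_0$ contains.

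**Theorem 3.4.** *A BIBO stable network whose input enters triangularly has an exact finite model if and only if it is equivalent to an LTI chain. If Assumption 2.1 also holds, the chain can be chosen of order at most $n$.*

We first embed chains. We then construct chain coordinates for an embeddable network and bound the degree of its output in them. The proofs are assembled in Section 3.6.

### 3.2. Embedding a scheduled chain in PITI

The first lemma extends the theorem of [8] to scheduled blocks. It needs no eigenvalue condition.

**Lemma 3.5.** *Let (2.4) have order $k$, and let $p_a$ and $p$ have degrees at most $d$ and $e$ in $q$. Then (2.4) has a PITI embedding, exact for all initial states, of dimension at most $\prod_{i=1}^k\big(e(d+1)^{k-i}+1\big)$. For an LTI chain, $X_wh_i=0$ whenever $w$ has sufficiently many nonzero letters.*

*Proof.* Give the entries of $q_{[a]}$ the weight $(d+1)^{a-1}$. The weighted degree of $p_a$ is smaller than this weight, so no $X_i$ raises weighted degree. The monomials of weighted degree at most $e(d+1)^{\nu-1}$ thus span an invariant space containing the components of the $h_i$. If the $i$th state lies in block $a$, its exponent in such a monomial is at most $e(d+1)^{\nu-a}\le e(d+1)^{k-i}$. If the $M_a$ are constant, then $X_1,\dots,X_m$ strictly lower weighted degree. ∎

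For fixed $n$, a system in chain form therefore needs only $O(e^nd^{n(n-1)/2})$ observables. Theorem 3.2 shows that feedback can double this exponent of $d$.

### 3.3. Converting an embeddable network into a scheduled chain

Suppose that $\dim\mathcal O<\infty$. Let $\mathfrak A\subset\operatorname{End}\mathcal O$ be the unital associative algebra generated by the $X_i$. Let $\mathfrak g\subset\mathfrak A$ be the image of $\mathfrak L$, and consider its ideal

$$
\mathfrak n=\mathfrak g\cap\operatorname{Rad}\mathfrak A .
$$

The Lie algebra $\mathfrak g$ acts by derivations on the unital subalgebra $\mathcal A\subset\mathbb R[x]/\mathcal I$ generated by $\mathcal O$. Set $\mathcal F_j=0$ for $j<0$, and

$$
\mathcal F_j=\{v\in\mathcal A: Y_1\cdots Y_{j+1}v=0\text{ for all }Y_1,\dots,Y_{j+1}\in\mathfrak n\},\qquad j\ge0.
$$

The Leibniz rule and $[\mathfrak g,\mathfrak n]\subset\mathfrak n$ give

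$$
\mathcal F_i\mathcal F_j\subset\mathcal F_{i+j},\qquad \mathfrak g\mathcal F_j\subset\mathcal F_j,\qquad \mathfrak n\mathcal F_j\subset\mathcal F_{j-1}.
$$

Since the radical is nilpotent, the $\mathcal F_j$ exhaust $\mathcal A$. Let $\mathcal B=\bigoplus_j\mathcal F_j/\mathcal F_{j-1}$ be the associated graded algebra. On $\mathcal B$, each $X_i$ induces a derivation $X_i^0$ of degree $0$, and each $Y\in\mathfrak n$ induces a derivation $\bar Y$ of degree $-1$. They satisfy

$$
[X_i^0,\bar Y]=\overline{[X_i,Y]}. \tag{3.2}
$$

**Lemma 3.6.** *Let Assumption 2.1 hold and $\dim\mathcal O<\infty$. Then $\mathcal F_0=\mathbb R$, and the only proper ideal of $\mathcal B$ stable under all $\bar Y$ is zero.*

**Lemma 3.7.** *Under the same hypotheses, there are $k\le n$ elements $q_1,\dots,q_k\in\mathcal A$ with $\varepsilon(q_i)=0$, and integer weights $\omega_i\ge1$, with the following properties.*

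*(a) The algebra $\mathcal A$ is the polynomial ring $\mathbb R[q]$, and $\mathcal F_j$ consists of the polynomials of weighted degree at most $j$. In particular, $\mathcal B$ is a polynomial ring in $k$ variables.*

*(b) For $Z\in\mathfrak g$,*

$$
Zq_i=(M(Z)q)_i+\big(\text{a polynomial in the }q_l\text{ with }\omega_l<\omega_i\big), \tag{3.3}
$$

*where $M(Z)\in\mathbb R^{k\times k}$ is linear in $Z$ and block diagonal according to the weights. Moreover, $\ker M=\mathfrak n$ and $M(X_0)$ is invertible.*

Both lemmas are proved in Appendix A.

### 3.4. Bounding the degree of the output

Lemma 3.7 bounds the number of coordinates. The next lemma bounds the degree of the output in them.

**Lemma 3.8.** *Let Assumption 2.1 hold and $\dim\mathcal O<\infty$. Then $\mathcal O\subset\mathcal F_N$.*

*Proof.* We may assume $k\ge1$. We shall construct a curve of equilibria along which the weighted degree of an output becomes the degree of a univariate polynomial.

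**Step 1: short generators of $\mathfrak n$.** Let $\mathfrak L_j$ be spanned by the iterated brackets of at most $j$ of the $X_i$, and let $\mathfrak g_j$ be its image in $\mathfrak g$. A subspace of $\mathfrak g$ that contains the $X_i$ and is stable under each $\operatorname{ad}X_i$ equals $\mathfrak g$. Hence the spaces $\mathfrak g_j+\mathfrak n$ grow strictly until they reach $\mathfrak g$. Lemma 3.7(b) gives $\dim\mathfrak g/\mathfrak n\le n^2$, so $\mathfrak g=\mathfrak g_{n^2}+\mathfrak n$.

Choose $Y_1,\dots,Y_s\in\mathfrak L_{n^2+1}$ whose images span $\mathfrak n\cap\mathfrak g_{n^2+1}$. Let $\mathfrak n'\subset\mathfrak n$ be the ideal of $\mathfrak g$ that they generate. Then $\mathfrak g_{n^2+1}\subset\mathfrak g_{n^2}+\mathfrak n'$, so the latter space is stable under each $\operatorname{ad}X_i$ and equals $\mathfrak g$. Intersecting with $\mathfrak n$ gives

$$
\mathfrak n=(\mathfrak n\cap\mathfrak g_{n^2})+\mathfrak n'=\mathfrak n'.
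$$

**Step 2: equilibria in chain coordinates.** Introduce a scalar parameter $\theta$, and call $X_0,\dots,X_m,\theta Y_1,\dots,\theta Y_s$ the *generators*. Let $W_r\subset\mathfrak L[\theta]$ be the finite-dimensional real span of the iterated brackets of at most $r$ generators. Each $\xi=\sum_j\theta^j\xi_j\in W_r$ satisfies $\xi_j\mathcal F_a\subset\mathcal F_{a-j}$. The Zariski open set

$$
U_r=\{\xi\in W_r:\det M(\xi_0)\ne0\}
$$

contains $X_0$.

Through its action on $\mathbb R[q]$, an element $\xi\in U_r$ is a vector field on $\mathbb R^k$ depending on $\theta$. By (3.3), the equations $\xi q_i=0$ can be solved in order of increasing weight. They have a unique solution $q=\pi(\xi,\theta)$ for every $\theta$. Since $\xi_jq_i$ has weighted degree at most $\omega_i-j$, induction shows that $\pi_i$ is a polynomial in $\theta$ of degree at most $\omega_i$. Its coefficients are rational functions of $\xi$, regular on $U_r$.

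For $v\in\mathcal F_a$, the polynomial $v(\pi(\xi,\theta))$ thus has degree at most $a$ in $\theta$. Its coefficient of $\theta^a$ depends only on the class of $v$ modulo $\mathcal F_{a-1}$. Taking this coefficient defines a unital algebra homomorphism

$$
\tau_r:\mathcal B\longrightarrow\mathbb R(W_r)
$$

into the field of rational functions on $W_r$. Its kernel $P_r$ is prime. Restriction from $U_{r+1}$ to $U_r$ gives $P_{r+1}\subset P_r$.

**Step 3: $\tau_{n+1}$ is injective.** Let $\xi\in U_r$, let $Z$ be a generator, and put $\eta=[\xi,Z]\in W_{r+1}$. The Jacobian $H$ of $\xi$ at $\pi$ is block triangular with diagonal part $M(\xi_0)$, so it is invertible. Since $\xi(\pi)=0$, we have $\eta(\pi)=-HZ(\pi)$. Differentiating $\xi(\pi(\xi,\theta))=0$ with respect to $\xi$ in the direction $\eta$ gives $\eta(\pi)+H\partial_\eta\pi=0$. Therefore $\partial_\eta\pi=Z(\pi)$, and

$$
\partial_\eta\,v(\pi)=(Zv)(\pi),\qquad v\in\mathcal A.
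$$

Compare the coefficients of $\theta^a$ for $v\in\mathcal F_a$ and extend linearly. For all $b\in\mathcal B$ and $\xi\in U_r$, this gives

$$
\tau_r(X_i^0b)(\xi)=\big(\partial_{[\xi,X_i]}\tau_{r+1}(b)\big)(\xi),\qquad
\tau_r(\bar Y_jb)(\xi)=\big(\partial_{[\xi,\theta Y_j]}\tau_{r+1}(b)\big)(\xi).
$$

Hence all $X_i^0$ and $\bar Y_j$ map $P_{r+1}$ into $P_r$.

If $P_r=P_{r+1}$, this ideal is stable under these derivations. By Step 1 and (3.2), it is then stable under $\bar Y$ for every $Y\in\mathfrak n$, so it is zero by Lemma 3.6. Thus $P_{n+1}\ne0$ would give a chain of prime ideals

$$
P_1\supsetneq P_2\supsetneq\dots\supsetneq P_{n+1}\supsetneq0 .
$$

This is impossible in a polynomial ring with $k\le n$ variables.

**Step 4: equilibria in the original coordinates.** Let $p\in\mathbb R[x]$ be a component of some $h_i$, with class in $\mathcal F_a\setminus\mathcal F_{a-1}$ and $a\ge1$. Write $p\equiv\tilde p(q)$ modulo $\mathcal I$. By Step 3, there are $\xi\in U_{n+1}$ arbitrarily close to $X_0$ for which

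$$
Q(\theta)=\tilde p(\pi(\xi,\theta))
$$

has degree exactly $a$.

Let $\mathcal M$ be the manifold through $0$ given by (R3). Near $0$ it is parametrized by a composition of flows of elements of $\mathfrak L$. The Taylor expansion in the flow times shows that $\mathcal I$ vanishes there. Every $\xi(\theta,\cdot)$ is tangent to $\mathcal M$, and the linearization of $X_0|_{\mathcal M}$ at $0$ is the invertible map $J|_{T_0\mathcal M}$.

Apply the implicit function theorem on $\mathcal M$, and fix $\xi$ as above sufficiently close to $X_0$. For small $\theta$, we obtain an analytic curve $x(\theta)\in\mathcal M$ with

$$
\xi(\theta,x(\theta))=0,\qquad \det\tfrac{\partial\xi}{\partial x}(\theta,x(\theta))\ne0 .
$$

Identities modulo $\mathcal I$ hold at $x(\theta)$, so $q(x(\theta))$ solves the equations of Step 2. By uniqueness it equals $\pi(\xi,\theta)$. Consequently $p(x(\theta))=Q(\theta)$.

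**Step 5: counting.** The complex zero set of $\xi$ in $\mathbb C\times\mathbb C^n$ is a smooth curve near $(0,x(0))$. Let $\Gamma$ be its irreducible component through this point. The real arc from Step 4 is Zariski dense in $\Gamma$, so $p(x)=Q(\theta)$ on $\Gamma$. The function $\theta$ is nonconstant on $\Gamma$. Hence all but finitely many of its complex values are attained at points of $\Gamma$ where $\det\frac{\partial\xi}{\partial x}\ne0$.

For generic $c\in\mathbb C$, the equation $Q(\theta)=c$ has $a$ distinct roots, all attained in this way. They give $a$ isolated solutions of

$$
\xi(\theta,x)=0,\qquad p(x)=c .
$$

A bracket of $\ell$ fields of degree at most $d$ has degree at most $\ell d$. The first $n$ equations therefore have degree at most $(n+1)(n^2+1)d\le4n^3d$ in $x$, and at most $n+1\le2n$ in $\theta$. The last has degree at most $e$ in $x$ and does not involve $\theta$. By (R4),

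$$
a\le n\cdot2n\cdot(4n^3d)^{n-1}e=N.
$$

Thus $\mathcal F_N$ contains the components of all $h_i$. It is stable under $\mathfrak g$, so it contains $\mathcal O$. ∎

### 3.5. Reducing an embeddable network to an LTI chain

**Lemma 3.9.** *Let $\dim\mathcal O<\infty$. The network is equivalent to an LTI chain if and only if $X_1,\dots,X_m\in\operatorname{Rad}\mathfrak A$. In that case, under Assumption 2.1, the chain can be chosen of order at most $n$.*

*Proof.* Suppose that the network is equivalent to an LTI chain, and write both systems with a common list of monomials $\mu_i$. They have the same coefficients $\varepsilon(X_wh_i)$ by Lemma 2.2. By Lemma 3.5, every $X_w$ with sufficiently many nonzero letters then vanishes on $\mathcal O$. So $X_1,\dots,X_m$ generate a nilpotent ideal of $\mathfrak A$.

Conversely, suppose that they lie in the radical. Choose the basis $\Phi$ in (2.3) adapted to a composition series. Then $A(u)$ is block triangular with constant diagonal blocks, and $z-\Phi(0)$ is the state of an LTI chain. Under Assumption 2.1, Lemma 3.7(b) gives $M(X_i)=0$ for $i\ge1$, so (3.3) defines an equivalent LTI chain of order $k\le n$. ∎

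### 3.6. Proving the main results

#### 3.6.1. Proof of Theorem 3.1

Assume (1). Then $\dim\mathcal O<\infty$ by Lemma 2.2. All weights are at least one, so Lemmas 3.7 and 3.8 give

$$
\dim\mathcal O\le\dim\mathcal F_N\le\binom{N+k}{k}\le K.
$$

This proves (4), and (2) follows from Lemma 2.2. Now group the $q_i$ by weight. The identities (3.3) hold along trajectories from the origin, and the components of the $h_i$ lie in $\mathbb R[q]$. This gives the chain in (3).

Conversely, (2) implies (1) by definition, and (3) implies (1) by Lemma 3.5. Finally, $\mathcal O_{j+1}=\mathcal O_j$ implies $\mathcal O=\mathcal O_j$. If $\mathcal O$ is infinite-dimensional, then $\mathcal O_0\ne0$ and all inclusions are strict, so $\dim\mathcal O_K\ge K+1$. Hence (4) implies (1). ∎

#### 3.6.2. Proof of Theorem 3.2

Put $\rho=\lfloor d/n\rfloor\ge2$ and $\kappa=e\rho^{n-1}$. Take a linear system in companion form,

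$$
\dot s_i=s_{i+1}\quad(i<n),\qquad \dot s_n=-\textstyle\sum_i a_is_i+u,
$$

whose eigenvalues $\lambda_1,\dots,\lambda_n$ are negative and linearly independent over $\mathbb Q$. Define

$$
x_1=s_1,\qquad x_i=s_i+x_{i-1}^{\rho}\quad(i\ge2),\qquad y=x_n^e .
$$

Each $s_i$ has degree at most $\rho$ in $x$. From $\dot x_i=\dot s_i+\rho x_{i-1}^{\rho-1}\dot x_{i-1}$, induction shows that $\dot x_i$ has degree at most $i\rho\le d$ in $x$. The input appears only as an added term in $\dot x_n$, and $J$ is the companion matrix. The system is controllable, so $\mathcal I=0$.

As a polynomial in $s$, the output has degree $\kappa$ and leading form $s_1^\kappa$. Choose modal coordinates $\sigma$ with $s_1=\sigma_1+\dots+\sigma_n$. The monomials $\sigma^\alpha$ are eigenvectors of $X_0$ with pairwise distinct eigenvalues $\sum_i\alpha_i\lambda_i$. Hence $\mathcal O$ contains every monomial occurring in $y$, and so all forms of degree $\kappa$.

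The operator $X_1=\partial/\partial s_n$ maps the forms of degree $j$ onto those of degree $j-1$. Neither $X_0$ nor $X_1$ raises the degree in $s$. Thus $\mathcal O$ is exactly the space of polynomials of degree at most $\kappa$ in $s$. Its dimension is $\binom{\kappa+n}{n}$, and Lemma 2.2 completes the proof. ∎

#### 3.6.3. Proof of Corollary 3.3

Linear relations modulo $\mathcal I$ can be computed by the ascending-chain method of [16, 4]. Given a column $p\in\mathbb Q[x]^s$, let $S_j\subset\mathbb Q[x]^s$ be the submodule generated by the $X_wp$ with $|w|\le j$. By Noetherianity, $S_{j+1}=S_j$ for some $j$, which Gröbner bases detect. By the Leibniz rule, $S_j$ then contains every $X_wp$. Hence, for a constant vector $c$, we have $c^\top p\in\mathcal I$ exactly when $c^\top(X_wp)(0)=0$ for all $|w|\le j$.

Compute $\mathcal O_0,\mathcal O_1,\dots$ in this way. If the dimension exceeds $K$, no exact finite model exists, and hence no equivalent LTI chain. Otherwise two consecutive spaces agree by step $K+1$, and (2.3) gives a minimal embedding. Equivalence to an LTI chain is then decided by Lemma 3.9 and the trace criterion in (R1). ∎

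#### 3.6.4. Proof of Theorem 3.4

Sufficiency is Lemma 3.5. For necessity, take the minimal embedding (2.3). The $A_i$ are the transposes of the matrices of the $X_i$ on $\mathcal O$. Let $\mathcal G$ be the semigroup of products of matrices $\exp(tA(u))$ with $t\ge0$. Differentiation in the times shows that $\mathcal G$ spans the unital algebra generated by the $A_i$.

The vectors $G'z_0$ with $G'\in\mathcal G$ span $\mathbb R^{n_{\rm z}}$, because the entries of $\Phi$ are independent modulo $\mathcal I$. The rows of the matrices $C(u)G''$ with $G''\in\mathcal G$ span the dual space, by the definition of $\mathcal O$. For fixed $G\in\mathcal G$, the values $C(u)G''G^jG'z_0$ are outputs for inputs bounded independently of $j$. BIBO stability thus makes the powers $G^j$ bounded, so

$$
|\operatorname{tr}G|\le n_{\rm z},\qquad G\in\mathcal G. \tag{3.4}
$$

Choose a basis adapted to a composition series, and write $\hat G$ for the block diagonal part of $G$. Suppose that $\hat A_i\ne0$ for some $i\ge1$. For a suitable $u^*$,

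$$
\hat A(su^*)=s^\ell\hat E+O(s^{\ell-1})\quad(s\to\infty),\qquad \ell\ge1,\quad\hat E\neq0,
$$

where $E$ is a linear combination of $A_1,\dots,A_m$. The corresponding combination of $X_1,\dots,X_m$ is a triangular derivation, hence locally nilpotent. So $E$ is nilpotent.

We use the large-input limit familiar from [10]: for $t\ge0$, the matrix $\exp(ts^{-\ell}\hat A(su^*))$ tends to $\exp(t\hat E)$. By (3.4), the polynomial $t\mapsto\operatorname{tr}(\exp(t\hat E)\hat G)$ is bounded on $t\ge0$ for each $G\in\mathcal G$. It is therefore constant, and $\operatorname{tr}(EG)=\operatorname{tr}(\hat E\hat G)=0$. By (R1), $E$ lies in the radical, which contradicts $\hat E\ne0$.

Hence $X_1,\dots,X_m\in\operatorname{Rad}\mathfrak A$, and Lemma 3.9 applies. ∎

## 4. Examples

### 4.1. Embeddable networks that are not LTI chains

Consider the feedback network

$$
\dot x_1=-x_1+x_2+x_1^2+u,\qquad \dot x_2=-x_2+x_1^2-2x_1x_2-2x_1^3,\qquad y=x_1 .
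$$

Its Jacobian at the origin is Hurwitz. With $q=(x_1,\,x_2+x_1^2)$, it becomes the scheduled block

$$
\dot q_1=-q_1+q_2+u,\qquad \dot q_2=-q_2+2uq_1 .
$$

The functions $1,q_1,q_2$ form a basis of $\mathcal O$, on which $\operatorname{tr}(X_1X_0)=2$. By Lemma 3.9, no LTI chain has this response. So Theorem 3.1 covers responses outside [8], and local stability cannot replace BIBO stability in Theorem 3.4.

The input condition cannot be dropped either. The bilinear system $\dot x_1=-x_1-ux_2+u$, $\dot x_2=-x_2+ux_1$, $y=x$ is BIBO stable, but $\operatorname{tr}(X_1^2)=-2$ on $\mathcal O=\operatorname{span}\{1,x_1,x_2\}$.

### 4.2. Lur'e systems

Let a strictly proper LTI plant with scalar signals satisfy

$$
v=G_{11}u+G_{12}\psi,\qquad y=G_{21}u+G_{22}\psi,
$$

where $G_{11},G_{12},G_{22}$ are nonzero. Close the loop by $\psi=\varphi(v)$, where $\varphi$ is a polynomial of degree $\ell\ge2$ with $\varphi(0)=0$. *If this loop is BIBO stable, it has no exact finite model.*

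Otherwise, Theorem 3.4 gives an equivalent LTI chain. For the constant input $u=\alpha$, the output is then a polynomial in $\alpha$ whose degree is bounded independently of time. On a short time interval, expand all signals in powers of $\alpha$ near zero. For $j\ge2$, their coefficients satisfy $y_j=G_{22}\psi_j$ and $v_j=G_{12}\psi_j$.

A nonzero scalar LTI operator with zero initial state is injective on analytic signals, as the lowest Taylor terms show. Hence $\psi_j$ and $v_j$ vanish for large $j$. Since $G_{11}\ne0$, the signal $v$ has some degree $s\ge1$ in $\alpha$. Then $\psi_{\ell s}$ is a nonzero multiple of $v_s^\ell$, so $v_{\ell s}\ne0$. This contradicts $\ell s>s$.

### 4.3. Limits of the dimension bound

Let $\rho$ be any positive integer. Both examples below have $n=d=2$ and $e=1$.

First, no bound in $n,d,e$ exists if zero eigenvalues are allowed. The network

$$
\dot x_1=-(1+x_1)^2u,\qquad\dot x_2=\rho(1+x_1)(1+x_2)u,\qquad y=1+x_2
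$$

has $J=0$ and response $y=(1+\int_0^tu)^\rho$. Thus $\dim\mathcal O=\rho+1$.

Second, no such bound exists for embeddings that must also cover unreachable initial states. The system

$$
\dot x_1=-x_1+x_1^2,\qquad \dot x_2=-x_2-\rho x_1x_2,\qquad y=x_2
$$

has $J=-I$. Near the origin, its outputs are $c_2\exp(-t)\,(1+c_1\exp(-t))^\rho$, with $c_1,c_2$ determined by the initial state. Hence the Lie derivatives of $y$ span a space of dimension exactly $\rho+1$ in $\mathbb R[x]$.

## 5. Conclusions

For the response from an equilibrium with $\lambda_i+\lambda_j\ne0$, a polynomial feedback network has an exact finite Koopman model exactly when it is equivalent to a scheduled chain with no more states. For fixed $n$, the worst-case minimal lifted dimension has order $e^nd^{n(n-1)}$. This supplies a stopping rule for the search for an exact dictionary. For BIBO stable networks whose input enters triangularly, the class of [8] already contains every embeddable response.

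The factor depending on $n$ in (3.1) has not been optimized, and we make no claim that the algorithm is efficient for large $n$. Whether a uniform bound holds for invertible $J$ with a pair of eigenvalues $\pm\lambda$ is left open.

## Appendix A. Lemmas and proofs

### A.1. Proof of Lemma 3.6

The algebra $\mathfrak g/\mathfrak n$ acts faithfully on the sum of the composition factors of $\mathcal O$. By (R2), its complexification $\mathfrak l$ is reductive.

The products of at most $j$ elements of $\mathcal O$ span a finite-dimensional $\mathfrak g$-stable space. Hence each element of $\mathcal F_0$ lies in a finite-dimensional $\mathfrak g$-stable subspace $V\subset\mathcal F_0$. The algebra $\mathfrak l$ acts on $V_{\mathbb C}$ and on its dual. Let $\mathfrak s\subset\mathfrak l$ be the annihilator of the vector $\varepsilon\in V_{\mathbb C}^*$. We show that $\mathfrak s=\mathfrak l$.

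For $Z\in\mathfrak L$, we have $[X_0,Z](0)=-JZ(0)$. Let $\chi$ be the characteristic polynomial of $-J$. Then $\chi(\operatorname{ad}X_0)Z$ vanishes at the origin, so $\chi(\operatorname{ad}X_0)\mathfrak l\subset\mathfrak s$. The generalized eigenspace $\mathfrak l_\alpha$ of $\operatorname{ad}X_0$ therefore lies in $\mathfrak s$ whenever $\chi(\alpha)\ne0$. By Assumption 2.1, $\mathfrak s$ contains $\mathfrak l_0$ and, for each $\alpha$, at least one of $\mathfrak l_\alpha$ and $\mathfrak l_{-\alpha}$.

Choose a Cartan subalgebra $\mathfrak t\subset\mathfrak l$ containing an element $S$ for which $\operatorname{ad}S$ is the semisimple part of $\operatorname{ad}X_0$. Then $\mathfrak t\subset\mathfrak l_0$, and the root space of a root $\beta$ lies in $\mathfrak l_{\beta(S)}$. For the copy of $\mathfrak{sl}_2$ attached to $\pm\beta$, the vector $\varepsilon$ thus has weight zero and is killed by one root vector. In a finite-dimensional representation, it is then killed by the other as well. Hence $\mathfrak s=\mathfrak l$.

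For $v\in V$, it follows that $\varepsilon(X_wv)=0$ for every nonempty word $w$. By the definition of $\mathcal I$, we get $v=\varepsilon(v)$. Thus $\mathcal F_0=\mathbb R$.

Finally, let $b\in\mathcal B$ be nonzero, with highest component of degree $j$. By the definition of the filtration, some product of $j$ operators $\bar Y$ sends this component to a nonzero element of $\mathcal F_0=\mathbb R$. The same product kills the lower components. Every stable ideal containing $b$ therefore contains $1$. ∎

### A.2. Proof of Lemma 3.7

Let $\mathfrak d$ be the graded Lie algebra of derivations of $\mathcal B$ generated by the $\bar Y$. Let $\bar\varepsilon:\mathcal B\to\mathbb R$ be the algebra homomorphism that takes the component of degree zero.

**Choice of coordinates.** Take homogeneous $D_1,\dots,D_k\in\mathfrak d$, of degrees $-\omega_1,\dots,-\omega_k$, such that the functionals $\bar\varepsilon D_i$ are linearly independent. Each $\bar\varepsilon D_i$ vanishes outside degree $\omega_i$. So there are homogeneous $\zeta_j$ of degree $\omega_j$ with $\bar\varepsilon(D_i\zeta_j)=\delta_{ij}$. Lift $\zeta_j$ to $q_j\in\mathcal F_{\omega_j}$ with $\varepsilon(q_j)=0$.

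Each $D_i$ is induced by an element $\tilde D_i\in\mathfrak n$ that lowers the filtration by $\omega_i$. The number $\varepsilon(\tilde D_iq_j)$ is zero if $\omega_i>\omega_j$ and equals $\delta_{ij}$ if $\omega_i=\omega_j$. Hence

$$
\det\big(\varepsilon(\tilde D_iq_j)\big)\ne0. \tag{A.1}
$$

Choosing representatives in $\mathfrak L$ and $\mathbb R[x]$, these numbers are pairings of $k$ vectors in $\mathbb R^n$ with $k$ covectors. So $k\le n$. From now on, take $k$ maximal. The $\bar\varepsilon D_i$ then span $\{\bar\varepsilon D:D\in\mathfrak d\}$.

**Proof of (a).** By degrees, the matrix $(D_i\zeta_j)$ is block triangular with identity diagonal blocks. Inverting it over $\mathcal B$ gives derivations $\partial_i\in\mathcal B\mathfrak d$ of degree $-\omega_i$ with $\partial_i\zeta_j=\delta_{ij}$.

Consider the ideal generated by all determinants $\det(E_ib_j)_{i,j=1}^{k+1}$, with $E_i\in\mathfrak d$ and $b_j\in\mathcal B$. It lies in $\ker\bar\varepsilon$ by maximality of $k$. It is stable under each $D\in\mathfrak d$, by multilinearity and the identity $DE_ib_j=[D,E_i]b_j+E_iDb_j$. By Lemma 3.6, it is zero.

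These determinants then also vanish for $E_i\in\mathcal B\mathfrak d$. Use the rows $\partial_1,\dots,\partial_k,E$ and the columns $\zeta_1,\dots,\zeta_k,b$. It follows that any $E\in\mathcal B\mathfrak d$ killing all $\zeta_j$ is zero. Since $\mathcal B\mathfrak d$ is closed under brackets,

$$
[\partial_i,\partial_j]=0,\qquad D=\sum_i(D\zeta_i)\,\partial_i\quad(D\in\mathfrak d).
$$

The set $\{b:\bar\varepsilon(\partial^\alpha b)=0\text{ for all }\alpha\}$ is therefore a proper $\mathfrak d$-stable ideal, and hence zero. Subtracting from $b$ its Taylor polynomial gives an element of this set, so

$$
b=\sum_\alpha\bar\varepsilon(\partial^\alpha b)\,\frac{\zeta^\alpha}{\alpha!}.
$$

The sum is finite because the $\partial_i$ lower degree. The relations $\partial_i\zeta_j=\delta_{ij}$ also show that the monomials $\zeta^\alpha$ are independent. Thus $\mathcal B=\mathbb R[\zeta]$. By induction on $j$, the monomials $q^\alpha$ of weighted degree at most $j$ form a basis of $\mathcal F_j$.

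**Proof of (b).** Formula (3.3) follows from $Zq_i\in\mathcal F_{\omega_i}$. It gives $M([Z,Z'])=[M(Z'),M(Z)]$, so $\ker M$ is an ideal. This ideal contains $\mathfrak n$, since $\mathfrak n$ lowers weighted degree.

Conversely, the elements of $\ker M$ are triangular derivations, so they are nilpotent on $\mathcal O$. By Engel's theorem, they have a nonzero common kernel on each composition factor. That kernel is $\mathfrak g$-stable, so it is the whole factor. Hence $\ker M=\mathfrak n$.

It remains to treat $M(X_0)$. The space $T=\{Z(0):Z\in\mathfrak L\}$ is $J$-invariant, because $[X_0,Z](0)=-JZ(0)$. By (A.1), the map $R=\frac{\partial q}{\partial x}(0)|_T$ is onto $\mathbb R^k$. Write $X_0q\equiv g(q)$ modulo $\mathcal I$. Applying $\varepsilon Z$ for $Z\in\mathfrak L$, and using $f_0(0)=0$, gives

$$
R\,J|_T=\tfrac{\partial g}{\partial q}(0)\,R .
$$

The left side is onto, so $\frac{\partial g}{\partial q}(0)$ is invertible. This matrix is block triangular with diagonal part $M(X_0)$, which is therefore invertible too. ∎
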